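# The block-diagonal null-forgetting constraint costs steps, not capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter isolation methods usually protect old tasks one layer at a time. Lanzillotta et al. (2023) describe this by a null-forgetting constraint built from the diagonal blocks of the Hessian. With $N$ old outputs and $s$ trainable layers, it forbids up to $sN$ directions, although only $N$ are needed to preserve the outputs. We ask how much of the parameter space the extra conditions put out of reach.

For ReLU networks that can spare a single neuron, the answer is essentially none. Finitely many straight single-layer moves, each with exactly zero forgetting, reach an open dense subset of what any output-preserving path can reach. In Gaussian networks of width $d$ this holds for $N=(1-\rho)d^2$ and every fixed $\rho\in(0,1)$. The number of moves needed locally is then $\Theta(s/\rho)$.

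## 1 Introduction and motivation

A continual learner that refuses to forget must give up some freedom, and this cost is usually measured by a rank. Lanzillotta et al. (2023) show that, in the quadratic regime, updates must lie in the null space of the old tasks' Hessians. They read the rank of the average Hessian as the capacity already spent.

To leave the quadratic regime, their Theorem 5 introduces a second constraint, evaluated at the current parameters $\theta$. For each old task $o$, the update $\delta$ must satisfy

$$\nabla\mathcal L_o(\theta)^\top\delta=0,\qquad \delta^\top\operatorname{block-diag}(\mathbf H_o(\theta))\,\delta=0. \tag{1}$$

They prove that Gradient Projection Memory (GPM; Saha et al., 2021) obeys (1). They deduce null forgetting when the Hessian is block-diagonal, and find experimentally that it is not.

We study the opposite question: **which parameters can be reached by a learner that obeys (1)?**

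Counting ranks gives a pessimistic answer, since discarding the off-diagonal blocks can multiply the rank by the depth. We show that this count is misleading. The permitted directions rotate as the learner moves, and loops of permitted moves produce displacements in forbidden directions. For example, in a wide network with ten trainable layers, (1) may permit 1% of the directions at each point while the reachable set has 90% of the full dimension.

Section 2 reviews earlier work. Section 3 identifies the reachable set, Section 4 counts the moves, and Section 5 verifies our assumption for random networks. Proofs are in Appendix A.

### 1.1 Preliminaries

As in the analysis of GPM, we consider a network without biases,

$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(z)=\max(z,\alpha z),\quad 0\le\alpha<1.$$

Layer $l$ has $d_l$ neurons and $P_l=d_ld_{l-1}$ weights. There are $P$ weights in total and $C=d_L$ outputs. We pool the inputs $x_1,\dots,x_n$ of all old tasks and write $F(\theta)=(f_\theta(x_i))_i\in\mathbb R^N$, where $N=nC$.

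The trainable layers are $S=\{a,\dots,b\}$, with $s=|S|\ge2$ and $P_S=\sum_{l\in S}P_l$. Put

$$\pi(\theta)=\big(F(\theta),(W_l)_{l\notin S}\big),\qquad r=P_S-N.$$

A *fibre* is a level set of $\pi$. Forgetting on the old data is exactly zero along a fibre, for any loss.

A *pattern* $D$ assigns a slope in $\{\alpha,1\}$ to every hidden neuron and old input. Its *gated network* multiplies by these slopes in place of $\sigma$, whatever the weights. This defines polynomial maps $F^D$ and $\pi^D$. The map $F^D$ is linear in each layer, so its layer Jacobian $J_l\in\mathbb R^{N\times P_l}$ does not depend on $W_l$.

The *cell* $\Omega_D$ is the set where each gated pre-activation is positive if its slope is $1$ and negative otherwise. Cells are open and disjoint, and $F=F^D$ on the closure of $\Omega_D$.

Inside a cell, the $l$-th diagonal Hessian block of a loss $\ell(F(\theta))$ is $J_l^\top\nabla^2\ell\,J_l$. Hence (1) follows from

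$$J_l(\theta)\,\delta_l=0\quad\text{for every layer } l. \tag{2}$$

The two are equivalent when $\nabla^2\ell\succ0$, as for the squared loss. Preserving the outputs to first order requires only $\sum_lJ_l\delta_l=0$.

A **move** is a straight segment that changes one layer of $S$, keeps $F$ constant, and has its interior in a cell. A move obeys (1) at every interior point and causes no forgetting. Moves are reversible.

## 2 Related work

**Continual learning.** Orthogonal Gradient Descent (Farajtabar et al., 2020) uses the full Jacobian at old optima, so its guarantee is local (Lanzillotta et al., 2023; 2024). Exact GPM fixes all old activations, and freezes a layer once they span its input space. Recent methods recompute the null space as they go, either globally (Huang et al., 2026) or layer by layer (Tan et al., 2026). We know of no earlier description of what the layer-wise constraint can reach.

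**Geometry of the fibre.** The closest work is Lanzillotta & Hofmann (2026), who use the gated network to construct *convex* subsets of a fibre; see also Laurent & von Brecht (2018). They observe that each $\ker J_l$ is exactly invariant, while cross-layer terms can prevent these kernels from being used simultaneously. We use the kernels in succession. The same cross-layer terms then recover every dimension of the fibre.

Our proof borrows a device from mode connectivity: silence some neurons, then change their outgoing weights (Kuditipudi et al., 2019; Nguyen, Bréchet & Mondelli, 2021). Those works build long low-loss paths in the true network. We build long paths in the gated network, where they need not be valid ReLU paths, and use them to certify short exact ones. Gaining dimensions through loops is the classical mechanism of Chow (1939) and Krener (1974).

**Rank of the Jacobian.** Karhadkar et al. (2023) study the rank as a property of the activation pattern on generic data, a viewpoint we adopt. Nguyen, Mondelli & Montúfar (2021) bound the smallest singular value for deep ReLU networks in which one layer has at least about $n$ neurons. Our Theorem 3 concerns rank only, but it treats each hidden layer separately and has the optimal constant.

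## 3 The reachability perspective

We make one assumption on the pattern.

**Assumption 1 ($m$-redundancy).** For each $l$ with $a\le l<b$, the neurons of layer $l$ can be split into at most $m$ blocks with the following property. After any one block is removed from the gated network, the Jacobians of layers $l$ and $l+1$ each have rank $N$ for some choice of weights.

A pattern is *redundant* if it is $m$-redundant for some $m$. Taking blocks of size one, this only asks that **any single neuron of these layers can be spared**. It can be certified by rank computations at the trained weights.

Let $\Omega$ be the interior of the closure of the union of all redundant cells, so that it includes the walls between them. For $\theta\in\Omega$, define:

- $\mathcal M(\theta)$, the connected component of $\theta$ in the intersection of its fibre with $\Omega$. This is everything that output-preserving paths in $\Omega$ can reach by training the layers in $S$.
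- $\mathcal R(\theta)\subseteq\mathcal M(\theta)$, the set reachable by finitely many moves in $\Omega$.

**Theorem 1 (Reachability).** *For almost every value $y$, each connected component of $\Omega\cap\pi^{-1}(y)$ has an open dense subset in which any two points are joined by finitely many moves in $\Omega$. For almost every $\theta\in\Omega$, the set $\mathcal R(\theta)$ contains an open dense subset of $\mathcal M(\theta)$.*

Thus (2) permits $P_S-sN$ directions at a typical point, but the reachable set has dimension $P_S-N$. The moves are not confined to the initial cell. Density immediately gives the following.

**Corollary 1 (No loss of plasticity).** *For almost every $\theta\in\Omega$ and every continuous new-task loss $\mathcal L_t$,*

$$\inf_{\mathcal R(\theta)}\mathcal L_t=\inf_{\mathcal M(\theta)}\mathcal L_t .$$

Two remarks help to interpret the theorem. First, the extra dimensions come from the cross-layer derivatives that (1) discards. Let $\xi$ and $\zeta$ be vector fields obeying (2), supported in different layers $l$ and $k$. Differentiating $J_k\zeta=0$ along $\xi$ gives

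$$J_k\,[\xi,\zeta]_k=-\nabla^2F(\xi,\zeta).$$

Their Lie bracket therefore violates (2) whenever the cross-layer term is nonzero.

Second, full rank without a spare neuron is not enough. Take $L=3$, $S=\{1,2\}$, $n=C=d_1=1$ and $d_0,d_2\ge2$, with all neurons active and $F=(W_3W_2)(W_1x_1)\ne0$. Both Jacobians have rank $N$ and nonzero kernels. Yet every move preserves $W_1x_1$, which varies along the fibre.

## 4 The price of the block-diagonal constraint

Each move requires a fresh layer Jacobian, so we now count moves.

**Theorem 2 (Number of moves).** *Let $D$ be $m$-redundant. There is a nonzero polynomial $q_D$ such that, at every $\theta\in\Omega_D$ with $q_D(\theta)\ne0$, all $J_l$ with $l\in S$ have rank $N$. Near such a point the fibre is a manifold of dimension $r$, and every sufficiently small neighbourhood $U$ of $\theta$ has these properties:*

1. *At most $2(2m+1)(s-1)$ moves inside $U$ suffice to reach every point of the fibre close enough to $\theta$.*
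2. *Fewer than $r/\max_{l\in S}(P_l-N)$ moves inside $U$ reach only a null subset of the fibre.*

The next section shows that these bounds can match up to an absolute constant. There is also an algorithmic price: a smooth memoryless rule cannot steer all nearby points to a chosen target.

**Corollary 2 (Stalling).** *Let $\theta$ be as in Theorem 2. No $C^1$ vector field on the fibre that obeys (2) has $\theta$ as an asymptotically stable equilibrium. In particular, suppose $\mathcal L_t$ is smooth near $\theta$ and has a strict local minimum there on the fibre. Then gradient flow projected onto (2) has equilibria of larger loss arbitrarily close to $\theta$.*

At such equilibria the optimiser stops, even though a bounded number of permitted moves leads to a better solution.

## 5 Redundancy of random networks

**Theorem 3 (Sharp threshold).** *Fix $L\ge3$, $C$, $\alpha$, an integer $m\ge2$ and $\varepsilon\in(0,1)$. Let $d_0=\dots=d_{L-1}=d$ and $S=\{1,\dots,L-1\}$. Draw all entries of the weights and inputs independently from $\mathcal N(0,1/d)$. There is $c>0$ such that, if $d$ is large and*

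$$N\le(1-1/m-\varepsilon)\,d^2,$$

*then $\theta$ lies in an $m$-redundant cell with probability at least $1-e^{-cd}$.*

The constant is optimal. Some block has at least $d/m$ neurons, so $m$-redundancy forces $N\le(1-1/m)d^2$.

Now let $N=(1-\rho)d^2$ with $\rho\in(0,1)$ fixed, and take $m=\lfloor1/\rho\rfloor+1$. Since $\theta$ has a density, Theorems 1–3 give the following with probability at least $1-e^{-cd}$.

| Quantity | Value |
|---|---|
| Fraction of trainable directions permitted by (2) | $\rho$ |
| Dimension of the reachable set, divided by $P_S$ | $1-(1-\rho)/s$ |
| Small moves necessary to cover a neighbourhood in the fibre | at least $1+(s-1)/\rho$ |
| Small moves sufficient | at most $(4/\rho+6)(s-1)$ |

## 6 Conclusion

The rank of the block-diagonal Hessian does not measure lost capacity. Wherever a neuron can be spared, the layer-wise constraint reaches the same solutions as exact output preservation, up to closure. In random networks, its rank instead determines the number of moves.

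The results concern outputs on stored inputs, from which the Jacobians must be recomputed. They give neither a radius for the neighbourhood in Theorem 2 nor an efficient way to choose the moves. They also leave open the regime $N\ge P_l$, where trained networks can still have large kernels (Lanzillotta & Hofmann, 2026).

## Appendix A: Proofs

### A.1 Moves in the gated network

Fix an $m$-redundant pattern $D$. Adding empty blocks, we may assume there are exactly $m$ blocks per layer. For $l\in S$ and $u\in\mathbb R^{P_l}$, define

$$G_l=J_lJ_l^\top,\qquad Q_l=\det(G_l)I-J_l^\top\operatorname{adj}(G_l)J_l,\qquad \phi_l(\theta,u)=\theta+Q_l(\theta)u,$$

where the increment is added to layer $l$.

The matrix $Q_l$ is polynomial in $\theta$, is independent of $W_l$, and satisfies $J_lQ_l=0$. Hence $\phi_l(\cdot,u)$ preserves $\pi^D$ and has inverse $\phi_l(\cdot,-u)$. Where $J_l$ has rank $N$, the range of $Q_l$ is $\ker J_l$. At such points, *every* change of layer $l$ that preserves $F^D$ has the form $\phi_l(\theta,u)$.

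For $l=b-1,\dots,a$ in turn, write the sequence $l,l+1,l,\dots,l+1,l$ of length $2m+1$. The concatenation has length $M=(2m+1)(s-1)$. Let $\Phi(\theta,\mathbf u)$, with $\mathbf u=(u_1,\dots,u_M)$, apply the corresponding maps $\phi_l$ in this order. The map $\Phi$ is polynomial.

**Lemma 1.** *For $\theta$ outside a proper algebraic set, $\pi^D$ is a submersion at $\theta$, and the image of $\Phi(\theta,\cdot)$ contains a neighbourhood of $\theta$ in its $\pi^D$-fibre.*

*Proof.* For a block $A$ of layer $l$, define the silencing map $\Sigma_A$. It sets rows $A$ of $W_l$ to zero, and adds to the other rows the minimum-norm correction that restores $F^D$. This rational map is defined wherever the columns of $J_l$ belonging to those other rows have rank $N$. Those columns form the layer-$l$ Jacobian of the network without $A$.

Let $Z_A$ be the subspace where rows $A$ of $W_l$ vanish. On $Z_A$, the map $\Sigma_A$ is the identity wherever it is defined. Also on $Z_A$, the matrix $J_{l+1}$ is the Jacobian of the network without $A$, padded with zeros. By Assumption 1, both rank conditions hold at a generic point of $Z_A$. Thus $\det G_{l+1}\circ\Sigma_A$ is a nonzero rational function.

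Choose $\theta$ so that all these functions are defined and nonzero, and $\det G_l\ne0$ for all $l\in S$. These conditions persist near $\theta$, and they make $\pi^D$ a submersion there.

Let $\theta'$ be a nearby point of the same fibre. For $l=b-1,\dots,a$ and each block $A$ of layer $l$, perform three steps.

1. Apply $\Sigma_A$.
2. Replace columns $A$ of $W_{l+1}$ by those of $\theta'$. The neurons in $A$ output zero, so $F^D$ is unchanged.
3. Among the values of $W_l$ that preserve $F^D$, go to the one nearest its value in $\theta$.

Suppose the point before step 1 tends to $\theta$ as $\theta'\to\theta$. Then the Jacobians of the layers changed in steps 1 and 2 have rank $N$, by the choice of $\theta$. After step 2, all layers other than $l$ tend to those of $\theta$, so $J_l$ tends to the surjective matrix $J_l(\theta)$. Hence the point after step 3 also tends to $\theta$. By induction, for $\theta'$ close enough, every step has the form $\phi_l$ or $\phi_{l+1}$.

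Stage $l$ sets $W_{l+1}$ to its target, and later stages leave it alone. At the end only $W_a$ differs from $\theta'$, and one more application of $\phi_a$ corrects it. Consecutive changes of the same layer merge into one, which gives the sequence defining $\Phi$. ∎

### A.2 Theorem 2

By Lemma 1, for some $\theta$ the image of $\Phi(\theta,\cdot)$ contains a manifold of dimension $r$. Project onto $r$ coordinates over which this manifold is locally a graph. Sard's theorem shows that the corresponding $r\times M'$ block of $\partial_{\mathbf u}\Phi$, where $M'=\dim\mathbf u$, has rank $r$ somewhere. So some $r\times r$ minor $\Psi(\theta,\mathbf u)$ is a nonzero polynomial.

Expand $\Psi$ in $\mathbf u$, and let $q_D$ be one nonzero coefficient multiplied by $\prod_{l\in S}\det G_l$. Suppose $\theta\in\Omega_D$ and $q_D(\theta)\ne0$. Then each $J_l$ has rank $N$, so the fibre is locally an $r$-manifold. Take an open neighbourhood $U\subseteq\Omega_D$ of $\theta$ on which $q_D\ne0$.

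*Upper bound.* Since $\Psi(\theta,\cdot)$ is a nonzero polynomial, there are arbitrarily small $\mathbf u^0$ with $\Psi(\theta,\mathbf u^0)\ne0$. The diffeomorphism $T=\Phi(\cdot,\mathbf u^0)$ preserves $\pi^D$, and its inverse is a composition of $M$ maps $\phi_l$. The map

$$\mathbf u\longmapsto T^{-1}\big(\Phi(\theta,\mathbf u)\big)$$

takes values in the $\pi^D$-fibre, sends $\mathbf u^0$ to $\theta$, and has rank $r$ there. It therefore sends each neighbourhood of $\mathbf u^0$ onto a neighbourhood of $\theta$ in that fibre. For small $\mathbf u^0$ and nearby $\mathbf u$, all $2M$ segments lie in $U$. They are then moves of the true network.

*Lower bound.* Fix a sequence of layers $l_1,\dots,l_k$. In $U$, the $j$-th move lies in a smoothly varying subspace of dimension $P_{l_j}-N$. The endpoints therefore lie in the smooth image of a manifold of dimension $\sum_j(P_{l_j}-N)$. If $k\max_l(P_l-N)<r$, this image is null in the fibre. There are finitely many such sequences. ∎

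### A.3 Theorem 1

We first show that no algebraic hypersurface can block the moves inside a typical fibre. A *basic field* is a vector field $\xi(\theta)=Q_l(\theta)u$ with $l\in S$ and $u$ fixed. Its trajectories are straight lines on which $\pi^D$ is constant. We write $\xi g$ for the derivative of $g$ along $\xi$.

**Lemma 2.** *Let $D$ be redundant and let $g$ be an irreducible real polynomial in $\theta$. Then either (a) $g\nmid\xi g$ for some basic field $\xi$, or (b) $\pi^D(\{g=0\})$ lies in a proper algebraic set.*

*Proof.* Suppose (a) fails. A basic field of layer $l$ lowers the degree in $W_l$, so $g\mid\xi g$ forces $\xi g=0$. Thus $g$ is invariant under every $\phi_l$.

By Lemma 1, $g$ is locally constant along the fibre at every point of a nonempty open set. On that set, $dg$ is a linear combination of the components of $d\pi^D$. The Jacobian criterion for algebraic dependence gives a nonzero polynomial $R$ with $R(g,\pi^D)\equiv0$. Dividing by a power of $g$, we may assume $R(0,\cdot)\not\equiv0$. This last polynomial vanishes on $\pi^D(\{g=0\})$. ∎

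**Exceptional sets.** Let $D$ range over redundant patterns with nonempty cells. Let $\mathcal G$ be the finite set of irreducible factors, up to scalars, of their gated pre-activations and of their polynomials $q_D$. Put $\Gamma=\bigcup_{g\in\mathcal G}\{g=0\}$.

A point of $\Omega\setminus\Gamma$ lies in some $\overline{\Omega_D}$ and has no vanishing gated pre-activation. It therefore lies in $\Omega_D$, and Theorem 2 applies there.

Let $B$ be the union of the following sets:

- $\{g=g'=0\}$, for distinct $g,g'\in\mathcal G$;
- $\{g=0,\ \nabla g=0\}$, for $g\in\mathcal G$;
- $\{g=\xi g=0\}$, with one witnessing field $\xi$ for each pair $(D,g)$ satisfying (a).

Each is cut out by coprime polynomials, so $B$ is algebraic and $\dim B\le P-2$.

Let $Y$ consist of the critical values of the maps $\pi^D$, together with the algebraic sets given by (b) for the remaining pairs. By Sard's theorem, $Y$ is null. Fix $y\notin Y$ and put $X=\Omega\cap\pi^{-1}(y)$.

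**Step 1: each $\theta\in X\setminus B$ is joined by moves to all nearby points of $X$.** Outside $\Gamma$ this is Theorem 2.

If $\theta\in\Gamma$, exactly one $g\in\mathcal G$ vanishes at $\theta$, and $\nabla g(\theta)\ne0$. Choose a neighbourhood $U\subseteq\Omega$ that meets no other zero set, on which $\nabla g\ne0$, and whose two halves $U\cap\{\pm g>0\}$ are connected. The positive half lies in a single cell $\Omega_D$, so $\pi=\pi^D$ on $U\cap\{g\ge0\}$.

Since $\pi^D(\theta)=y\notin Y$, the pair $(D,g)$ satisfies (a). Since $\theta\notin B$, its field has $\xi g(\theta)\ne0$, and after a change of sign $\xi g(\theta)>0$.

The field $\xi$ is tangent to the manifold $(\pi^D)^{-1}(y)$, so $g$ is a local coordinate on this manifold. Hence $\theta$ has a neighbourhood $V\subseteq U$ in it such that $V^+=V\cap\{g>0\}$ is connected. By Theorem 2 and connectedness, all points of $V^+$ are joined to one another.

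From $\theta$, and from every nearby point of $V\cap\{g=0\}$, a short move along $\xi$ enters $V^+$. This covers all nearby points of $X$ with $g\ge0$. The side $g\le0$ is symmetric.

**Step 2: removing $B$ does not disconnect a typical fibre.** We use Hardt's theorem (Bochnak et al., 1998, Theorem 9.3.2). For the continuous semialgebraic map $\pi|_\Omega$, it gives a finite semialgebraic partition of the target with this property: over each piece, the pair $(\Omega,B\cap\Omega)$ is homeomorphic, fibre by fibre, to the product of the piece with a fixed pair. Add the boundaries of the pieces to $Y$, which remains null.

For $y\notin Y$, take an open ball $O\ni y$ inside one piece, and let $\mathcal M$ be a component of $X$. Then $O\times\mathcal M$ corresponds to a connected open subset of $\mathbb R^P$. Removing an algebraic set of codimension at least two leaves a connected dense subset, which corresponds to $O\times(\mathcal M\setminus B)$. So $\mathcal M\setminus B$ is connected, open and dense in $\mathcal M$. By Step 1, any two of its points are joined by moves.

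Finally, $\pi$ is a submersion on $\Omega\setminus\Gamma$, and $\Gamma$ is null. Hence almost every $\theta\in\Omega$ satisfies $\pi(\theta)\notin Y$ and $\theta\notin B$. ∎

### A.4 Corollary 2

We use Brockett's condition (1983, Theorem 1): a $C^1$ vector field on $\mathbb R^r$ maps every neighbourhood of an asymptotically stable equilibrium onto a set containing a neighbourhood of $0$.

In a chart of the fibre, the directions permitted by (2) form continuously varying subspaces of dimension $P_S-sN<r$. Choose a vector $w$ outside the subspace at $\theta$. It also lies outside those at all nearby points. A field obeying (2) thus omits every nonzero multiple of $w$ near $\theta$, which proves the first claim.

The projected gradient field $v$ vanishes at $\theta$, and along it $\frac{d}{d\tau}\mathcal L_t=-\|v\|^2$. If $\theta$ were an isolated zero of $v$, then $\mathcal L_t-\mathcal L_t(\theta)$ would be a strict Lyapunov function. This contradicts the first claim. ∎

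### A.5 Theorem 3

Let $p_l(x)\in\{\alpha,1\}^d$ be the slopes of layer $l$ at input $x$, with slope $\alpha$ at a zero pre-activation. Call an index $k$ *open* for $x$ if $p_l(x)_k=1$ in every hidden layer. Constants below do not depend on $d$, which is large.

**Lemma 3.** *Fix $\eta\in(0,1/4)$. There is $c>0$ such that, with probability at least $1-e^{-cd}$ over the weights, every event of the following two kinds has probability at most $e^{-cd}$ over $x\sim\mathcal N(0,I/d)$:*

*(a) a given set $K\subseteq[d]$ with $|K|\ge\eta d$ contains no open index;*

*(b) $p_l(x)$ lies in a given subspace of codimension at least $\eta d$.*

*Proof.* Fix $K$ and draw $\nu=\lfloor(1-\eta/2)d\rfloor$ independent inputs. Write $h_{l,i}$ for their activations, with $h_{0,i}$ the input. Let $\tau_{l,i}$ be the distance from $h_{l,i}$ to $\operatorname{span}\{h_{l,j}:j<i\}$.

For constants $c_l>0$ chosen below, input $i$ *passes level $l$* if:

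- $\tau_{l,i}\ge c_l$;
- at least $c_ld$ indices of $K$ have slope $1$ in all layers $1,\dots,l$;
- for $l\ge1$, its slope vector in layer $l$ is outside the span of the earlier ones.

Reveal the inputs and pre-activations level by level, and within each level in the order of $i$. For $l\ge1$, the pre-activation of input $i$, given the past, has law $\mathcal N(\mu_{l,i},\tau_{l-1,i}^2I/d)$. Here $\mu_{l,i}$ is $W_l$ applied to the projection of $h_{l-1,i}$ onto the span of the earlier activations.

Put $\Lambda=2\cdot3^L$. A *slip* occurs at $(l,i)$ if input $i$ passes level $l-1$ and $\|h_{l-1,i}\|,\|\mu_{l,i}\|\le\Lambda$, but the input fails level $l$. A slip at $(0,i)$ is simply a failure at level $0$.

*Each slip has conditional probability at most $e^{-c'd}$.* At level $0$, take $c_0=\eta$. The claim is then a $\chi^2$ tail bound with at least $\eta d/2$ degrees of freedom.

For $l\ge1$, put $\beta=\min(\eta/4,c_{l-1}/2)$. All but at most $\beta d$ coordinates have conditional mean at most $\Lambda/\sqrt{\beta d}$ in absolute value. Call these *balanced*. Since $\tau_{l-1,i}\in[c_{l-1},\Lambda]$, compactness gives $\gamma>0$ such that each balanced coordinate takes either sign with probability at least $\gamma$, and its activation has variance at least $\gamma/d$. The coordinates are conditionally independent. We check the three requirements in order.

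- Let $\Pi$ project orthogonally to the earlier activations, so that $\operatorname{tr}\Pi\ge\eta d/2$. Then
$$\mathbb E\,\tau_{l,i}^2\ \ge\ \sum_k\Pi_{kk}\operatorname{Var}\big((h_{l,i})_k\big)\ \ge\ \eta\gamma/4 .$$
The distance $\tau_{l,i}$ is $\Lambda/\sqrt d$-Lipschitz in the underlying standard Gaussian vector. By Gaussian concentration, it exceeds $\sqrt{\eta\gamma}/4$ except with exponentially small probability.
- At least $c_{l-1}d/2$ surviving indices of $K$ are balanced. By Chernoff's bound, at least $\gamma c_{l-1}d/4$ of them survive again, except with exponentially small probability.
- The span of the earlier slope vectors has codimension at least $\eta d/2$. Within it, that many coordinates are determined by the rest (Odlyzko, 1988). At least $\eta d/4$ of these coordinates are balanced. Membership thus has probability at most $(1-\gamma)^{\eta d/4}$.

Taking $c_l=\min(\sqrt{\eta\gamma},\gamma c_{l-1})/4$ proves the claim. There are at most $Ld$ possible slips and $2^d$ choices of $K$. The probability that some $K$ produces at least $\eta d/4$ slips is therefore at most

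$$2^{(L+1)d}e^{-c'\eta d^2/4}\le e^{-2c''d^2}.$$

Let $E$ be the event that all hidden weight matrices have operator norm at most $3$. On $E$, the norm conditions in a slip hold automatically for inputs of norm at most $2$. Such an input slips at the first level it fails.

Suppose all $\nu$ inputs have norm at most $2$ and belong to one event of kind (a). Then all of them fail the last hidden level. If they instead belong to one event of kind (b), at least $\nu-(1-\eta)d\ge\eta d/4$ of them fail level $l$. On $E$, either case gives at least $\eta d/4$ slips.

For fixed weights, let $\omega$ be the largest probability of an event of kind (a) or (b) intersected with $\{\|x\|\le2\}$. There are only finitely many distinct events. Independence of the inputs gives

$$\mathbb E[\mathbf 1_E\,\omega^\nu]\le e^{-2c''d^2}.$$

By Markov's inequality, $\Pr(E,\ \omega>e^{-c''d})\le e^{-c''d^2}$. The standard bounds $\Pr(E^c)\le Le^{-d/2}$ and $\Pr(\|x\|>2)\le e^{-d/2}$ finish the proof. ∎

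*Proof of Theorem 3.* Take $\eta=\varepsilon/(4C)$, and condition on weights satisfying Lemma 3. Split each hidden layer into $m$ fixed blocks of size at most $\lceil d/m\rceil$.

Remove one of the blocks required by Assumption 1, and consider either of the two adjacent weight matrices, say $W_l$. Its remaining rows $K_{\rm out}$ and columns $K_{\rm in}$ satisfy

$$|K_{\rm out}||K_{\rm in}|\ge(1-1/m)d^2-d.$$

Choose disjoint sets $T_1,\dots,T_C\subseteq K_{\rm out}$, each of size $\lfloor|K_{\rm out}|/C\rfloor\ge\eta d$.

**Assigning inputs to columns.** Treat each index in $K_{\rm in}$ as a bin of capacity $\kappa=|T_1|-\lceil\eta d\rceil$. We have

$$C\kappa\,(|K_{\rm in}|-\eta d)\ \ge\ (1-1/m-\varepsilon/2)d^2-O(d)\ \ge\ N.$$

So at least $\eta d$ bins have room whenever one of $x_1,\dots,x_n$ is to be placed. The input $x_i$ is independent of the earlier placements. By Lemma 3, except with probability $(1+C+Cd)e^{-cd}$:

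- some bin $k(i)$ with room is open for $x_i$;
- each $T_j$ contains an index open for $x_i$;
- for every bin and every $j$, the vector $p_l(x_i)|_{T_j}$ is outside the span of the corresponding vectors already in that bin.

Place $x_i$ in bin $k(i)$. A union bound over inputs, layers and blocks shows that all placements succeed, except with exponentially small probability. Every hidden activation vector is then nonzero. Almost surely no pre-activation vanishes, so $\theta$ lies in a cell $\Omega_D$.

**A point of full rank.** Keep the pattern $D$, and treat both the weights and the inputs of the reduced gated network as variables. Specialise them as follows.

- Set $x_i=e_{k(i)}$, and set the matrices below layer $l$ to the identity, omitting any removed rows.
- In hidden layers above $l$, give weight $1$ to pairs of indices in the same $T_j$, and weight $0$ to all other pairs.
- Let row $j$ of $W_L$ be the indicator of $T_j$.

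The input to layer $l$ is now $e_{k(i)}$. Row $(i,j)$ of its Jacobian is a positive multiple of

$$p_l(x_i)|_{T_j}\otimes e_{k(i)},$$

where $p_l(x_i)$ still denotes the slopes recorded in $D$. Rows with different pairs $(k(i),j)$ have disjoint supports. Rows with the same pair are independent by construction. Hence some $N\times N$ minor is a nonzero polynomial in the weights and inputs.

There are finitely many patterns, blocks and minors. For almost every choice of inputs, each such nonzero polynomial remains nonzero as a polynomial in the weights. The Gaussian inputs have this property almost surely, so $D$ is $m$-redundant. ∎
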